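\documentclass[11pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\gaus}{\mathcal{N}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\LWE}{\mathrm{LWE}}

\title{LWE Hardness of Non-Gaussian Component Analysis\\ for Every Moment-Matching Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-Gaussian Component Analysis (NGCA) is hard for Statistical Query algorithms whenever the hidden distribution $A$ shares many moments with the standard Gaussian. Hardness for general algorithms has been known only for specially built, periodic choices of $A$. We give a single reduction from Learning with Errors (LWE) that works for every moment-matching $A$. It needs no density, no chi-squared bound and no tail condition.

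Suppose that $A$ matches $d\ge\mathrm{polylog}(n)$ moments, where $n\ge d$ is the ambient dimension. Assuming subexponential hardness of LWE, we show that NGCA needs time $2^{d^{\Omega(1)}}$ in either of two noise models. In the first, Gaussian noise of variance $O(\log d/d)$ is added. In the second, the noise is any inverse polynomial in $d$, and $A$ is mixed into the Gaussian with weight $d^{-\delta}$, for an arbitrarily small constant $\delta>0$. Some noise is necessary, because of lattice basis reduction. Consequently, in the second model the method of moments is optimal for each individual $A$, up to a polynomial in the exponent. The main tool is a structure theorem: after dilution and slight smoothing, every moment-matching distribution is extremely close to a mixture of discrete Gaussians on fine lattices.
\end{abstract}

\section{Introduction}

In Non-Gaussian Component Analysis (NGCA), one receives samples from a distribution on $\R^n$ that is standard Gaussian except on an unknown low-dimensional subspace, and one must detect or find that subspace~\cite{BKSSM}. NGCA underlies much of the evidence for information-computation gaps in Gaussian statistics. Nearly all of this evidence concerns restricted classes of algorithms. This paper proves lower bounds against all algorithms, by reduction from Learning with Errors. We begin with that problem.

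\paragraph{Learning with Errors}
We use LWE~\cite{Reg} over the torus $\T=\R/\Z$, with a small secret.

\begin{definition}[LWE]
In the problem $\LWE(D,k,\sigma)$, a secret $s$ is drawn uniformly from the vectors in $\{0,\pm1\}^D$ with exactly $k$ nonzero entries. The input consists of independent samples $(\alpha,\beta)\in\T^D\times\T$. In the \emph{null} case they are uniform. In the \emph{planted} case $\alpha$ is uniform and $\beta=\langle\alpha,s\rangle+e \bmod 1$, where $e\sim\gaus(0,\sigma^2)$. An algorithm solves the problem if its acceptance probabilities in the two cases differ by at least $1/10$.
\end{definition}

\begin{assumption}[Subexponential LWE]\label{ass:lwe}
There is $c_0\in(0,1)$ such that, for every constant $\kappa$ and all large $D$, no circuit of size $2^{D^{c_0}}$ solves $\LWE(D,D,D^{-\kappa})$.
\end{assumption}

By the reductions of~\cite{Mic,GVV}, this follows from subexponential hardness of ordinary LWE with a uniform secret and polynomial modulus. That in turn follows from quantum subexponential hardness of worst-case lattice problems~\cite{Reg}.

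We write $\gaus_n$ for the standard Gaussian on $\R^n$.

\begin{definition}[NGCA]
Let $A$ be a distribution on $\R^m$ and let $V\in\R^{n\times m}$ have orthonormal columns. We write $\p^A_V$ for the law of $Vt+(I-VV^\intercal)g$, where $t\sim A$ and $g\sim\gaus_n$ are independent. In \emph{NGCA for $A$}, the samples come either from $\gaus_n$ or from $\p_V^A$ for a Haar-random $V$. A test must name the correct case with probability at least $2/3$.
\end{definition}

Diakonikolas, Kane and Stewart~\cite{DKS} proved that NGCA is hard in the Statistical Query (SQ) model if $A$ matches many Gaussian moments and has finite chi-squared divergence from the Gaussian. Diakonikolas, Kane, Ren and Sun~\cite{DKRS} then showed that the moment condition is enough. Lower bounds for general classes of $A$ are also known for low-degree tests~\cite{BBHLS}, sum-of-squares~\cite{DKPP}, polynomial threshold tests~\cite{DKLP} and streaming algorithms~\cite{PGV}.

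Bounds of this kind can give the wrong prediction. For certain discrete $A$ covered by~\cite{DKRS}, lattice basis reduction solves NGCA in polynomial time~\cite{DK22,ZSWB}. Low-degree predictions fail even for some noise-tolerant problems~\cite{BHJK,JV}.

Reductions, on the other hand, have so far been built for one distribution at a time. Bruna, Regev, Song and Tang~\cite{BRST} proved hardness when $A$ is a noisy discrete Gaussian on a lattice, and Gupte, Vafa and Vaikuntanathan~\cite{GVV} based this on LWE. Other periodic constructions give hardness for periodic neurons and for several halfspace problems~\cite{SZB,DKMR,DKR,Tie,HJ}. Brennan and Bresler~\cite{BB} have a universality theorem for sparse mixtures, but it concerns a quadratic gap in sample size. This leaves the question that the theorem of~\cite{DKRS} suggests: in the presence of noise, does moment matching alone make NGCA hard for all algorithms?

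\subsection{Our Results}

\subsubsection{Main Result}

We give a positive answer for polylogarithmically many moments, in the following noise model. Throughout, the dimension $m$ of the hidden subspace is an arbitrary constant.

\begin{definition}[Smoothing and Dilution]
Let $\sigma\in(0,1/2]$ and $\rho=\sqrt{1-\sigma^2}$. We write $U_\sigma A$ for the law of $\rho a+\sigma g$, where $a\sim A$ and $g\sim\gaus_m$ are independent. For $\eta\in(0,1]$, let
\[A_{\eta,\sigma}=(1-\eta)\,\gaus_m+\eta\,U_\sigma A\;.\]
\end{definition}

Both operations can be applied to samples from $\p_V^A$ without knowing $V$, and both preserve matched moments. Our hypothesis on $A$ is slightly weaker than moment matching. Let $\widehat A(\omega)=\E_{t\sim A}[e^{i\langle\omega,t\rangle}]$.

\begin{definition}[Order]
For an integer $d\ge0$, a distribution $A$ has \emph{order at least $d$} if $|\widehat A(\omega)-e^{-\|\omega\|^2/2}|\le e^{-d}$ whenever $\|\omega\|^2\le d$. The \emph{order} of $A$ is the largest such $d$.
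\end{definition}

Every distribution that agrees with $\gaus_m$ on all moments of degree at most $8d$ has order at least $d$ (Lemma~\ref{lem:moments}).

\begin{theorem}[Main Hardness Result]\label{thm:main}
Suppose Assumption~\ref{ass:lwe} holds. For all constants $m,\kappa\ge1$ there are $C,c>0$ such that the following holds for large $n$. Let $\log^C n\le d\le n$, and let $A$ be any distribution on $\R^m$ of order at least $d$. Then NGCA for $A_{\eta,\sigma}$ in dimension $n$ requires circuits of size $2^{d^c}$ in each of these cases:
\begin{itemize}
\item[(i)] $\eta\le d^{-1/\kappa}$ and $\sigma\ge d^{-\kappa}$;
\item[(ii)] $\eta=1$ and $\sigma^2\ge C\log d/d$.
\end{itemize}
\end{theorem}

None of the parameters depends on $A$. In case (i), the permitted weight does not shrink with $\sigma$: the reduction below keeps the same $\eta$ however large $\chi^2(A_{\eta,\sigma},\gaus_m)$ becomes.

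The hardness is computational. For example, let $A$ be Gauss--Hermite quadrature with $4d+1$ nodes, $\eta=d^{-0.01}$ and $\sigma=d^{-2}$. A union of $O(d)$ parallel slabs then has excess mass at least $\eta/2$, so exhaustive search succeeds with $\poly(n)$ samples.

Theorem~\ref{thm:main} follows from an unconditional reduction, which also applies when $d$ is constant.

\begin{theorem}[Universal Reduction]\label{thm:red}
For every $m$ there is a constant $C$ with the following property. Let $1\le k\le D$, $n\ge m(D+1)$ and $\sigma\in(0,1/2]$, and suppose that
\[\lambda\ge C\log(2k),\qquad d\ge Ck\lambda^3,\qquad \eta\le(Ck\lambda^2)^{-m/2}\;.\]
Let $A$ be any distribution on $\R^m$ of order at least $d$. There is a randomized map from $m$ samples of $\LWE(D,k,\sigma)$ to a point of $\R^n$ such that:
\begin{itemize}
\item in the null case, the output has law $\gaus_n$;
\item in the planted case with secret $s$, the output is within total variation distance $e^{-\lambda/2}$ of $\p_V^{A_{\eta,\sigma}}$, where $V$ depends only on $s$.
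\end{itemize}
The map takes time $\poly(n,\lambda)$, given one draw from an auxiliary distribution $\widetilde A$ that does not depend on the input. Such a draw can be made from $e^{O(\lambda)}$ samples of $A$ in expectation.
\end{theorem}

Other versions of the LWE assumption can be used in the same way. If $d=n^{\Omega(1)}$, polynomial hardness of LWE already rules out polynomial-size tests. If Assumption~\ref{ass:lwe} holds with noise $2^{-D^{c_0}}$, which corresponds to a subexponential modulus, then case (i) holds for all $\sigma\ge2^{-d^c}$.

\paragraph{Relation to LLL-based Algorithms, and What Remains Open}
By~\cite{DK22,ZSWB}, Theorem~\ref{thm:main} would be false with $\eta=1$ and $\sigma=0$. We do not settle the case of constant $\eta$ and $\sigma\ll d^{-1/2}$. Appendix~\ref{app:opt} shows that mixtures of discrete Gaussians cannot reach constant $\eta$ when $\sigma$ is very small. For constant $d$, the error in Theorem~\ref{thm:red} is a small constant, so we obtain hardness only for tests that tolerate a little contamination. In particular, we do not recover the SQ bounds for robust or list-decodable mean estimation, where the signal is smaller than this error.

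\subsubsection{Applications}

The proofs of the following results are in Appendix~\ref{app:appl}.

\paragraph{Optimality of the Method of Moments}
Since Theorem~\ref{thm:main} covers every $A$, it can be paired with an algorithm to determine the complexity of each instance.

\begin{theorem}\label{thm:char}
In the setting of Theorem~\ref{thm:main}(i), suppose that $A$ has order exactly $d\le n/8$ and that $\eta\ge e^{-d}$. Then NGCA for $A_{\eta,\sigma}$ requires circuits of size $2^{d^{\Omega(1)}}$, and a test based on empirical moments solves it in time $n^{O(d)}$.
\end{theorem}

Thus no feature of $A$, algebraic or otherwise, improves on the method of moments by more than a polynomial in the exponent.

\paragraph{Multi-index Models}
A Gaussian multi-index model draws $x\sim\gaus_n$ and then a label $y$ from a channel $\mathcal L(\cdot\mid V^\intercal x)$. Its \emph{generative exponent}~\cite{DPLB} exceeds $r$ if, for almost every $y$, the law of $V^\intercal x$ given $y$ matches the moments of $\gaus_m$ up to degree $r$. In the \emph{$(\eta,\sigma)$-noisy model}, the label is drawn from $\mathcal L(\cdot\mid\rho V^\intercal x+\sigma g)$ with probability $\eta$. Otherwise it is drawn from its marginal, independently of $x$.

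\begin{theorem}\label{thm:index}
Take the assumption and parameters of Theorem~\ref{thm:main}(i). For every channel of generative exponent greater than $8d$, circuits of size $2^{d^c}$ are needed to distinguish the $(\eta,\sigma)$-noisy model from the product of its marginals.
\end{theorem}

\paragraph{A Constant Number of Moments}
For fixed $d$, NGCA is solvable in polynomial time, so a fine-grained assumption is needed. The next one is the analogue for LWE of the usual conjecture on sparse parities with noise. A version with growing $k$ is derived from ordinary LWE in~\cite{GVV}. For constant $k$ it is a separate assumption.

\begin{assumption}[Sparse-Secret LWE]\label{ass:sparse}
There is $c_0>0$ such that, for every large constant $k$, every constant $\sigma>0$ and all large $D$, no circuit of size $D^{c_0k}$ solves $\LWE(D,k,\sigma)$.
\end{assumption}

\begin{theorem}\label{thm:const}
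Suppose Assumption~\ref{ass:sparse} holds. Fix $m$ and $\kappa$, a sufficiently large $d$, and constants $\sigma\in(0,1/2]$ and $\eta\le d^{-m/2}$. Let $A$ be any distribution on $\R^m$ of order at least $d$. A test that distinguishes $\gaus_n$ from all distributions within total variation distance $d^{-\kappa}$ of some $\p_V^{A_{\eta,\sigma}}$ has size $n^{\Omega(d/\log^3d)}$.
\end{theorem}

\paragraph{Anti-concentration Detection}
The SQ bound of~\cite{DKRS} for detecting mass $\alpha$ on a hyperplane has an exponent that tends to infinity as $\alpha\to0$. For slabs of arbitrarily small constant width, we determine the exponent for general algorithms up to a logarithmic factor.

\begin{theorem}\label{thm:ac}
Let $\alpha$ be a small constant and let $\sigma\in(0,\alpha/12]$ be a constant. Consider distinguishing $\gaus_n$ from the distributions that satisfy $\pr[|\langle v,x\rangle|\le\sigma]\ge\alpha$ for some unit vector $v$. This can be done in time $n^{O(1/\alpha^2)}$. Under Assumption~\ref{ass:sparse}, it requires circuits of size $n^{\Omega(1/(\alpha^2\log(1/\alpha)))}$.
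\end{theorem}

\subsection{Technical Overview}

From LWE samples one can produce a Gaussian vector whose hidden projection is conditioned to lie in a lattice coset $a+B\Z^m$. This is essentially the lifting step of~\cite{GVV}. The shift $a$ and the basis $B$ may be chosen anew for each sample, as long as the lattice is fine. So it suffices to write $A_{\eta,\sigma}$ as a mixture of discrete Gaussians on fine lattices. Mixing lattices of different spacings was used in~\cite{DKMR} to build one particular distribution. Our difficulty is that an arbitrary $A$ has no periodic structure to start from.

We draw a point $a$ from $A$ and pass a \emph{random} lattice through it. With a noticeable probability, the discrete Gaussian returns $a$ itself, which reproduces $A$ at every scale. Otherwise it returns $a+Bj$ for some $j\neq0$. Since $B$ is random, $Bj$ acts as a Gaussian blur. The Fourier transform of a moment-matching $A$ differs from the Gaussian one only at high frequencies, and the blur removes these. Hence the points with $j\ne0$ contribute what they would have contributed had $A$ been Gaussian. Together they form the background $(1-\eta)\gaus_m$.

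The chance of returning $a$ is proportional to the Gaussian density $\varphi(a)$, so we must first reweight $A$ by $1/\varphi$. We cut this weight off with a smooth window, chosen so that the agreement at low frequencies survives. At high frequencies we bound the Fourier transform only by the total mass. This is why no regularity of $A$ is needed.

\section{Preliminaries}

Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $m$. We write $\varphi$ for the density of $\gaus=\gaus_m$, and $\varphi_\tau$ for the density of $\gaus(0,\tau^2I_m)$. We identify a measure with its density when it has one. For a finite signed measure $\mu$, we write $\|\mu\|_1$ for its total variation norm, $\widehat\mu(\omega)=\int e^{i\langle\omega,t\rangle}d\mu(t)$ for its Fourier transform, and $f\mu$ for its reweighting by a function $f$. The operator $U_\sigma$ extends linearly to signed measures and does not increase $\|\cdot\|_1$. Matrix norms are operator norms.

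As is customary~\cite{BRST,GVV}, we describe reductions in exact real arithmetic. A circuit of size $S$ reads at most $S$ samples and at most $S$ bits of each, so carrying them out in finite precision costs a factor $\poly(S,n)$.

\begin{definition}[Discrete Gaussian]
For an invertible $B\in\R^{m\times m}$ and $y\in\R^m$, let $G_{B,y}$ be the distribution on $y+B\Z^m$ that gives each point $t$ mass proportional to $\varphi(t)$.
\end{definition}

\begin{fact}\label{fct:poisson}
Let $\lambda\ge1$ and $\tau^2\ge1/2$, and let $B$ be invertible with $\|B\|\le\lambda^{-1/2}$. Then for every $t\in\R^m$,
\[|\det B|\sum_{j\in\Z^m}\varphi_\tau(t+Bj)=1\pm O(e^{-\lambda})\;.\]
\end{fact}
\begin{proof}
By Poisson summation, the error is at most
$\sum_{j\ne0}e^{-2\pi^2\tau^2\|B^{-\intercal}j\|^2}\le\sum_{j\neq0}e^{-\pi^2\lambda\|j\|^2}$.
\end{proof}

Let $T_\sigma\mu$ be the image of $\mu*\varphi_\sigma$ under $t\mapsto t/\rho$. Its density is $\rho^m(\mu*\varphi_\sigma)(\rho t)$. The joint density of two $\rho$-correlated Gaussians is symmetric, that is, $\varphi(t)\varphi_\sigma(a-\rho t)=\varphi(a)\varphi_\sigma(t-\rho a)$. Integrating against $d\mu(a)$ gives
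\begin{equation}\label{eq:reverse}
\varphi\cdot T_\sigma\mu=\rho^m\,U_\sigma(\varphi\mu)\;.
\end{equation}

Finally, we record the classical passage from moments to characteristic functions.

\begin{lemma}\label{lem:moments}
Let $d\ge1$ and $g\sim\gaus_1$. Let $X$ be a real random variable with $|\E[X^j]-\E[g^j]|\le\nu$ for all $j\le8d$. If $\omega^2\le d$, then
\[|\E[e^{i\omega X}]-e^{-\omega^2/2}|\le\nu e^{\sqrt d}+e^{-3d}\;.\]
In particular, a distribution on $\R^m$ that matches the Gaussian moments up to degree $8d$ has order at least $d$.
\end{lemma}
\begin{proof}
Put $r=8d$. The Taylor polynomial of $e^{ix}$ of degree $r-1$ has error at most $x^r/r!$. So the difference is at most $\nu\sum_{j\le r}|\omega|^j/j!+2\omega^r\E[g^r]/r!$. We have $\E[g^r]/r!=1/(2^{r/2}(r/2)!)\le(e/r)^{r/2}$. The second term is therefore at most $2(e/8)^{4d}\le e^{-3d}$. For the last claim, apply the bound to each one-dimensional projection.
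\end{proof}

\section{Hardness of NGCA: Proof of Theorems~\ref{thm:main} and~\ref{thm:red}}

The heart of the proof is the following decomposition.

\begin{proposition}[Decomposition into Discrete Gaussians]\label{prp:dec}
For every $m$ there is a constant $C$ with the following property. Let $\lambda\ge C$, $0<P\le\lambda^{-1/2}/2$ and $\sigma\in(0,1/2]$. There are a number $\eta_0=\Theta((P/\sqrt\lambda)^m)$ and an efficiently samplable distribution $\Pi$ on matrices with $\|B-PI_m\|\le P/2$ such that the following holds. For every $A$ of order at least $d\ge C\lambda^2/P^2$, there is a distribution $\widetilde A$ with
\[\dtv\Big(\E_{B\sim\Pi,\;y\sim T_\sigma\widetilde A}\,[G_{B,y}],\;A_{\eta_0,\sigma}\Big)\le(\lambda/P)^{O(1)}e^{-\lambda}\;.\]
Here $B$ and $y$ are independent. A draw from $\widetilde A$ can be made from $e^{O(\lambda)}$ samples of $A$ in expectation.
\end{proposition}

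The second ingredient produces a single component of this mixture.

\begin{lemma}[Sampling a Hidden Discrete Gaussian]\label{lem:sample}
Let $\lambda$ be at least a large constant, let $n\ge m(D+1)$, and let $y\in\R^m$. Let $B$ be invertible with $\sqrt{k+1}\,\|B\|\le\lambda^{-1/2}$. There is a randomized map from $m$ samples of $\LWE(D,k,\sigma)$ to $\R^n$ whose output in the null case has law $\gaus_n$. In the planted case, given the secret $s$ and the vector $e\in\R^m$ of errors, the output is within total variation distance $O(ke^{-\lambda})$ of $\p_V^{G_{B,y-Be}}$, where $V$ depends only on $s$. The map takes time $\poly(n,\lambda,\|B^{-1}\|)$.
\end{lemma}

We first derive the reduction and case (i) of the main theorem from these two statements.

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Apply Proposition~\ref{prp:dec} with $P=1/(4\sqrt{k\lambda})$. Its condition on $d$ holds because $d\ge Ck\lambda^3$. Also $\eta_0=\Theta((k\lambda^2)^{-m/2})\ge\eta$. Every $B$ in the support of $\Pi$ satisfies $\sqrt{k+1}\,\|B\|\le\sqrt{2k}\cdot3P/2\le\lambda^{-1/2}$.

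With probability $1-\eta/\eta_0$, output a fresh sample from $\gaus_n$. Otherwise draw
\[B\sim\Pi,\qquad a\sim\widetilde A,\qquad z\sim\gaus\big(0,\sigma^2(\rho^{-2}I_m-BB^\intercal)\big),\]
and apply Lemma~\ref{lem:sample} with $B$ and the shift $a/\rho+z$. The covariance of $z$ is positive semidefinite since $\|B\|\le1$.

In the null case the output has law $\gaus_n$. In the planted case $e\sim\gaus(0,\sigma^2I_m)$. So $z-Be$ has law $\gaus(0,\sigma^2\rho^{-2}I_m)$ and is independent of $(B,a)$. The effective shift $a/\rho+z-Be$ therefore has law $T_\sigma\widetilde A$ and is independent of $B$. The map $A\mapsto\p^A_V$ is linear and preserves total variation distance. Hence the output is within $(k\lambda)^{O(1)}e^{-\lambda}$ of $\p_V^{A_{\eta,\sigma}}$. This is at most $e^{-\lambda/2}$, because $\lambda\ge C\log(2k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $D=\lfloor d^{1/(5\kappa m)}\rfloor$ and $k=\lambda=D$. Then $k\lambda^3\le d^{4/5}$ and $(k\lambda^2)^{m/2}\le d^{0.3/\kappa}$, so Theorem~\ref{thm:red} applies for large $n$. Also $\sigma\ge D^{-\kappa'}$ for a constant $\kappa'$. By adding noise, we turn an instance of $\LWE(D,D,D^{-\kappa'})$ into an instance of $\LWE(D,D,\sigma)$.

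Suppose that a circuit of size $S\le2^{D^{c_0}}$ distinguishes the two cases of NGCA with advantage at least $1/4$. Generate $S$ points by Theorem~\ref{thm:red}, from disjoint groups of LWE samples. Apply one Haar-random rotation to all of them, and run the circuit. In the null case the points are independent samples from $\gaus_n$. In the planted case their joint law is within $Se^{-D/2}=o(1)$ of the planted case of NGCA. So the advantage on LWE is at least $1/4-o(1)$.

The draws from $\widetilde A$, like all other coins of the reduction, are independent of the input. By averaging, we can fix them without lowering the advantage. We obtain a circuit of size $\poly(S,n)$ that solves LWE, so $\poly(S,n)>2^{D^{c_0}}$. If $C$ is large enough, then $\log n=o(D^{c_0})$. It follows that $S\ge2^{\Omega(D^{c_0})}\ge2^{d^c}$.
\end{proof}

It remains to prove Proposition~\ref{prp:dec}, Lemma~\ref{lem:sample} and case (ii).

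\subsection{Fourier Analysis of the Reweighted Distribution}

Given $\lambda\ge1$, let $R=3\sqrt\lambda$, and let $Z=\Theta(\lambda^{m/2})$ be the volume of the ball of radius $R$ in $\R^m$. Define a window $w$, a weight $q$ and a signed measure $\Delta$ by
\[w(a)=\int_{\|c\|\le R}\varphi_{1/\sqrt2}(a-c)\,dc,\qquad q=\frac{w}{\varphi},\qquad\Delta=q\,(A-\gaus)\;.\]
Then $0\le w\le1$ and $\int w=Z$. Completing the square gives
\begin{equation}\label{eq:q}
q(a)=2^{m/2}\int_{\|c\|\le R}e^{\|c\|^2}e^{-\|a-2c\|^2/2}\,dc\;.
\end{equation}
In particular $q\le2^{m/2}Ze^{9\lambda}$, so $\Delta$ is finite whatever the tails of $A$ are.

\begin{lemma}\label{lem:window}
Suppose that $A$ has order at least $d\ge160\lambda$. Then:
\begin{itemize}
\item[(a)] $\int(1-w)\,d(A+\gaus)=O(Ze^{-\lambda})$.
\item[(b)] $\int q\,dA=Z(1\pm O(e^{-\lambda}))$ and $\|\Delta\|_1=O(Z)$.
\item[(c)] $\|\Delta*\varphi_\tau\|_\infty\le O(Z\tau^{-m})\,(e^{-\lambda}+e^{-\tau^2d/16})$ for every $\tau>0$.
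\end{itemize}
\end{lemma}
\begin{proof}
Let $F=\widehat A-\widehat\gaus$. Then $|F|\le e^{-d}$ on the ball of radius $\sqrt d$, and $|F|\le2$ everywhere. We will repeatedly use the bound
\[\int_{\|\omega\|>r}e^{-\tau^2\|\omega\|^2/2}\,d\omega\le O(\tau^{-m})\,e^{-\tau^2r^2/4}\;.\]

For (a), we have $\int(1-w)\,d\gaus=\pr_{g\sim\gaus}[\frac32\|g\|^2>R^2]=O(e^{-\lambda})$. Moreover $|\widehat w(\omega)|\le Ze^{-\|\omega\|^2/4}$. Fourier inversion therefore gives
\[\Big|\int w\,d(A-\gaus)\Big|\le\int|\widehat w|\,|F|\le O(Z)(e^{-d}+e^{-d/8})\;.\]
Since $A$ and $\gaus$ have equal mass, (a) follows.

Next, \eqref{eq:q} gives $|\widehat q(\zeta)|\le O(Ze^{9\lambda})e^{-\|\zeta\|^2/2}$. We have $\widehat\Delta=(2\pi)^{-m}\,\widehat q*F$. Split this convolution at $\|\zeta\|=\sqrt d/2$. For $\|\omega\|\le\sqrt d/2$ we get
\begin{equation}\label{eq:gap}
|\widehat\Delta(\omega)|\le O(Ze^{9\lambda})(e^{-d}+e^{-d/16})=O(Ze^{-\lambda})\;.
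\end{equation}
Now $\int q\,dA=Z+\widehat\Delta(0)$ and $\|\Delta\|_1\le\int q\,dA+Z$. This proves (b).

For (c), we have $\|\Delta*\varphi_\tau\|_\infty\le\int|\widehat\Delta(\omega)|e^{-\tau^2\|\omega\|^2/2}\,d\omega$. Use \eqref{eq:gap} when $\|\omega\|\le\sqrt d/2$, and use $|\widehat\Delta|\le\|\Delta\|_1=O(Z)$ elsewhere.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:dec}}

In this proof, a quantity is \emph{small} if it is at most $(\lambda/P)^{O(1)}e^{-\lambda}$. We write $\mu\approx\mu'$ if $\|\mu-\mu'\|_1$ is small.

\paragraph{The construction}
Let $\widetilde A=qA/\int q\,dA$. By Lemma~\ref{lem:window}(b) and the bound on $q$, rejection sampling from $A$ accepts with probability $\Omega(e^{-9\lambda})$.

Put $\varepsilon=P/(4m\sqrt\lambda)$. Let $p$ be the law of $PI_m+\varepsilon\Gamma$, where $\Gamma$ has independent standard Gaussian entries. Let $p'$ be the restriction of $p$ to the set $\{\|B-PI_m\|\le P/2\}$, without renormalizing. This set contains all outcomes with $\max_{i,j}|\Gamma_{ij}|\le2\sqrt\lambda$, so $\|p-p'\|_1=O(e^{-\lambda})$. On this set, the singular values of $B$ lie in $[P/2,3P/2]$, and Fact~\ref{fct:poisson} applies. Define
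\[\Pi(dB)=\frac{b}{|\det B|}\,p'(dB),\qquad\eta_0=\frac{b\rho^m}{Z},\]
where $b=\Theta(P^m)$ is the normalizing constant. Then $\eta_0=\Theta((P/\sqrt\lambda)^m)$, which is less than $1$ when $\lambda$ is large. One can sample $\Pi$ from $p$ by rejection, with constant acceptance probability.

Let $Q=\E[G_{B,y}]$ be the mixture in the statement. For $j\in\Z^m$, let $K_j$ and $K'_j$ be the images of $p$ and $p'$ under $B\mapsto Bj$. Thus $K_j=\gaus(Pj,\varepsilon^2\|j\|^2I_m)$. Let $J=\{j\in\Z^m:\|j\|\le12R/P\}$, and define a linear operator on measures by
\[M\mu=\frac bZ\;\varphi\cdot\sum_{j\in J}K'_j*T_\sigma(q\mu)\;.\]
By Fact~\ref{fct:poisson}, $G_{B,y}$ gives the point $y+Bj$ mass $(1\pm O(e^{-\lambda}))|\det B|\,\varphi(y+Bj)$. Keep only the points with $j\in J$, and average over $B$ and $y$. The determinant cancels against the one in $\Pi$. With Lemma~\ref{lem:window}(b), we obtain the inequality of measures
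\begin{equation}\label{eq:dom}
Q\ge(1-O(e^{-\lambda}))\,MA\;.
\end{equation}
We now compute $MA=M\gaus+M(A-\gaus)$ in three steps.

\paragraph{The Gaussian is nearly fixed by $M$}
Since $q\gaus=w$, the measure $h=T_\sigma(q\gaus)$ is a mixture of Gaussians of total mass $Z$. Their centers have norm at most $R/\rho\le2R$. Their common variance is $(\frac12+\sigma^2)/\rho^2\in[\frac12,1]$. By Fact~\ref{fct:poisson} and the definition of $b$, for every $t$,
\[\frac bZ\sum_{j\in\Z^m}(K'_j*h)(t)=\frac bZ\int\sum_{j\in\Z^m}h(t-Bj)\,p'(dB)=1\pm O(e^{-\lambda})\;.\]
In particular $M\gaus\le(1+O(e^{-\lambda}))\gaus$. So both $M\gaus$ and $\gaus$ have small mass outside the ball of radius $R$.

Now let $\|t\|\le R$ and $j\notin J$. The distance from $t-Bj$ to every center is at least $P\|j\|/2-3R\ge P\|j\|/4$. Hence
\[\sum_{j\notin J}h(t-Bj)\le Z\sum_{\|j\|>12R/P}e^{-P^2\|j\|^2/32}\le O(ZP^{-m})\,e^{-2R^2},\]
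which is small. We conclude that $M\gaus\approx\gaus$.

\paragraph{The central point reproduces $A$}
Consider the term $j=0$ of $M(A-\gaus)$. The measure $K_0'$ is a point mass at the origin of weight $\|p'\|_1=1-O(e^{-\lambda})$. Also $\varphi\Delta=w(A-\gaus)$. By \eqref{eq:reverse}, the term equals
\[\|p'\|_1\,\frac bZ\;\varphi\cdot T_\sigma\Delta=\|p'\|_1\,\eta_0\,U_\sigma\big(w(A-\gaus)\big)\approx\eta_0\,(U_\sigma A-\gaus)\;.\]
The last step uses Lemma~\ref{lem:window}(a) and $U_\sigma\gaus=\gaus$.

\paragraph{The other points do not distinguish $A$ from the Gaussian}
Let $j\ne0$. Up to a translation, $K_j*T_\sigma\Delta$ has density $\rho^m(\Delta*\varphi_\tau)(\rho t)$, where
\[\tau^2=\sigma^2+\rho^2\varepsilon^2\|j\|^2\ge\varepsilon^2/2\;.\]
Since $d\ge C\lambda^2/P^2$, we have $\tau^2d/16\ge\lambda$. So $\|K_j*T_\sigma\Delta\|_\infty$ is small by Lemma~\ref{lem:window}(c). As $\int\varphi=1$ and $\varphi\le1$,
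\[\|\varphi\cdot(K'_j*T_\sigma\Delta)\|_1\le\|K_j*T_\sigma\Delta\|_\infty+\|p-p'\|_1\,\|\Delta\|_1\;.\]
This is small, uniformly in $j$. Because $|J|=(\lambda/P)^{O(1)}$, the sum over $j\in J\setminus\{0\}$ is small as well.

\medskip
Adding the three contributions gives
\[MA\approx\gaus+\eta_0(U_\sigma A-\gaus)=A_{\eta_0,\sigma}\;.\]
In particular, the mass of $MA$ differs from $1$ by a small amount. The difference of the two sides of \eqref{eq:dom} is then a nonnegative measure of small mass. Hence $Q\approx MA\approx A_{\eta_0,\sigma}$. \qed

\subsection{Proof of Lemma~\ref{lem:sample}}

Put $\ell=\sqrt{k+1}$ and $L=\ell B$. If $x\sim\gaus_m$, then $L^{-1}x\bmod1$ has density
\[f(u)=|\det L|\sum_{j\in\Z^m}\varphi(L(u+j))\]
on $\T^m$. By Fact~\ref{fct:poisson}, $|f-1|\le\delta$ for some $\delta=O(e^{-\lambda})$.

We \emph{lift} a point $u\in\T^m$ to $\R^m$ as follows. Output each $x\in L(u+\Z^m)$ with probability $|\det L|\varphi(x)/(1+\delta)$. With the remaining probability, declare a failure and output a fresh sample from $\gaus_m$. The failure probability is $1-f(u)/(1+\delta)\le2\delta$. For uniform $u$, the successful outputs have density $\varphi/(1+\delta)$. So the lift of a uniform point has law exactly $\gaus_m$.

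Let the LWE samples be $(\alpha_i,\beta_i)$ for $i\in[m]$, and let $\beta=(\beta_1,\dots,\beta_m)$. Define points of $\T^m$ by
\[u_0=B^{-1}y-\beta,\qquad u_r=(\alpha_{1r},\dots,\alpha_{mr})\quad(1\le r\le D)\;.\]
Lift them independently to $x_0,\dots,x_D$. Output their concatenation $x$, padded to dimension $n$ with independent standard Gaussians. In the null case the $u_r$ are independent and uniform, so $x\sim\gaus_n$.

In the planted case, fix $s$ and $e$. Set $s_0=1$, and define $V$ by $V^\intercal x=\ell^{-1}\sum_{r=0}^Ds_rx_r$. Its columns are orthonormal. The points $u_1,\dots,u_D$ are independent and uniform, and
\[u_0=B^{-1}(y-Be)-\sum_{r\ge1}s_ru_r \pmod 1\;.\]
The blocks $x_r$ with $s_r=0$ are standard Gaussian and independent of the other blocks, so we may ignore them. Let $I=\{r\ge1:s_r\ne0\}$.

Consider the event that the lifts with indices in $I\cup\{0\}$ all succeed. It has probability at least $1-2(k+1)\delta$. On this event, $x_0$ ranges over $\ell(y-Be+B\Z^m)-\sum_{r\in I}s_rx_r$. Equivalently, $t=V^\intercal x$ ranges over $y-Be+B\Z^m$. Use counting measure for $t$ and Lebesgue measure for $(x_r)_{r\in I}$. Their joint density on the event is then proportional to
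\[\varphi\Big(\ell t-\sum_{r\in I}s_rx_r\Big)\prod_{r\in I}\varphi(x_r)\;.\]
Up to the constant $\ell^m$, the same expression is the joint density of $(V^\intercal x,(x_r)_{r\in I})$ under the standard Gaussian. So it is proportional to $\varphi(t)$ times the Gaussian conditional density given $V^\intercal x=t$. Conditioned on the event, $x$ therefore has law exactly $\p_V^{G_{B,y-Be}}$. \qed

\subsection{Removing the Dilution: Proof of Theorem~\ref{thm:main}(ii)}

We show that $U_\sigma A$ is extremely close to a diluted version of another distribution of large order.

Define $\tau$ by $1-\tau^2=\sqrt{1-\sigma^2}$. Then $U_\sigma=U_\tau U_\tau$ and $\sigma^2/2\le\tau^2\le\sigma^2$. Take $w$ and $\Delta$ as in Lemma~\ref{lem:window}, with $\lambda=\sqrt d$. Let $\mu=U_\tau(w(A-\gaus))$. By \eqref{eq:reverse} and Lemma~\ref{lem:window}(c),
\[|\mu(t)|\le\varphi(t)\,\|\Delta*\varphi_\tau\|_\infty\le\varphi(t)\,d^{O(1)}\big(e^{-\sqrt d}+d^{-C/32}\big)\le\frac{\varphi(t)}{2d},\]
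provided that $C$ is large. Therefore
\[A'=\gaus+d\,\big(\mu-\mu(\R^m)\,\gaus\big)\]
is a probability distribution. By Lemma~\ref{lem:window}(a), it is within $\xi=d^{O(1)}e^{-\sqrt d}$ of the signed measure $\gaus+d\,(U_\tau A-\gaus)$ in $\|\cdot\|_1$.

This has two consequences. First, $|\widehat{A'}-\widehat\gaus|\le de^{-d}+\xi$ on the ball of radius $\sqrt d$. So $A'$ has order at least $d'=\lfloor d^{1/3}\rfloor$. Second, $A'_{1/d,\tau}$ is within $\xi$ of $U_\sigma A$.

Consider a test for $U_\sigma A$ of size at most $2^{d'}$. Since $2^{d'}\xi=o(1)$, it has advantage at least $1/3-o(1)\ge1/4$ on NGCA for $A'_{1/d,\tau}$. We have $1/d\le(d')^{-1/2}$ and $\tau\ge d^{-1/2}\ge(d')^{-2}$. So the proof of case (i) applies to $A'$, with $d'$ in place of $d$ and with $\kappa=2$. After adjusting $C$ and $c$, the test has size at least $2^{d^c}$. \qed

\appendix
\section*{Appendix}

\section{Omitted Details on Applications}\label{app:appl}

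Both upper bounds use the following form of the method of moments.

\begin{lemma}\label{lem:alg}
Let $n$ be large and $1\le d\le n$. There is a test running in time $n^{O(d)}$ that distinguishes $\gaus_n$ from every distribution on $\R^n$ of order less than $d$.
\end{lemma}
\begin{proof}
Let $\theta=e^{-2d}n^{-8d}/2$, and draw $n^{Cd}$ samples for a large constant $C$. Reject the Gaussian hypothesis if some sample has norm greater than $n$. Also reject if the empirical mean of some monomial of degree at most $8d$ is more than $\theta/2$ from its Gaussian mean.

Under $\gaus_n$, a sample has norm greater than $n$ with probability $e^{-\Omega(n^2)}$. There are $n^{O(d)}$ monomials, each of variance $n^{O(d)}$. By Chebyshev's inequality, the test accepts with high probability.

Now let $X$ have order less than $d$. If $\pr[\|X\|>n]\ge e^{-d}/8$, the first rule rejects with high probability. Otherwise let $X'$ be $X$ conditioned on $\|X\|\le n$. At some frequency of squared norm at most $d$, the Fourier transform of $X'$ differs from the Gaussian one by at least $\frac34e^{-d}$. By Lemma~\ref{lem:moments}, some directional moment of $X'$ of degree at most $8d$ is off by at least $e^{-2d}/2$. Hence some monomial moment is off by at least $\theta$. If the first rule does not reject, the samples are independent copies of $X'$, under which each monomial is bounded by $n^{8d}$. The second rule then rejects with high probability.
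\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}
The lower bound is Theorem~\ref{thm:main}(i). For the upper bound, choose $\omega$ with $\|\omega\|^2\le d+1$ and $|\widehat A(\omega)-\widehat\gaus(\omega)|>e^{-(d+1)}$. Then
\[|\widehat{A_{\eta,\sigma}}(\omega/\rho)-\widehat\gaus(\omega/\rho)|=\eta\,e^{-\sigma^2\|\omega\|^2/(2\rho^2)}\,|\widehat A(\omega)-\widehat\gaus(\omega)|>e^{-4(d+1)}\;.\]
So $\p_V^{A_{\eta,\sigma}}$ has order less than $4(d+1)\le n$, and Lemma~\ref{lem:alg} applies. \qed

\subsection{Proof of Theorem~\ref{thm:index}}
Let $A^y$ be the law of $V^\intercal x$ given $y$ in the original model. By Lemma~\ref{lem:moments}, it has order at least $d$ for almost every $y$. The pair $(V^\intercal x,\rho V^\intercal x+\sigma g)$ is exchangeable. So in the noisy model, the law of $x$ given $y$ is $\p_V^{(A^y)_{\eta,\sigma}}$.

To generate an example, draw $y$ from its marginal and apply Theorem~\ref{thm:red} to $A^y$. The matrix $V$ depends only on the secret, so it is the same for all labels. In the null case, $x\sim\gaus_n$ independently of $y$. The rest is the proof of Theorem~\ref{thm:main}(i), with the labels fixed along with the other coins. \qed

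\subsection{Proof of Theorem~\ref{thm:const}}
Let $C$ be the constant of Theorem~\ref{thm:red}. Take
\[\lambda=\max(C,2\kappa)\log(2d),\qquad k=\lfloor d/(C\lambda^3)\rfloor,\qquad D=\lfloor n/m\rfloor-1\;.\]
Then $Ck\lambda^2\le d$, so the theorem applies to every $\eta\le d^{-m/2}$. Given the secret, the outputs are independent samples from one distribution within $e^{-\lambda/2}\le d^{-\kappa}$ of $\p_V^{A_{\eta,\sigma}}$. A test of size $S$ therefore yields a circuit of size $\poly(S,n)$ for $\LWE(D,k,\sigma)$. Hence $S\ge n^{\Omega(k)}=n^{\Omega(d/\log^3d)}$. \qed

\subsection{Proof of Theorem~\ref{thm:ac}}
For the upper bound, put $W=12/\alpha$ and $h(t)=\big(\sin(Wt/2)/(Wt/2)\big)^2$. This function is an average of $e^{i\omega t}$ over $|\omega|\le W$. It is nonnegative, and it is at least $1/2$ when $|t|\le\sigma\le1/W$. So $\E[h(\langle v,x\rangle)]\ge\alpha/2$ under the alternative. Since $\int h=2\pi/W$, its Gaussian mean is at most $\sqrt{2\pi}/W\le\alpha/4$. The two Fourier transforms thus differ by at least $\alpha/4$ at some frequency of norm at most $W$. So the alternative has order less than $\lceil W^2\rceil$, and Lemma~\ref{lem:alg} applies.

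For the lower bound, apply Lemma~\ref{lem:sample} with
\[m=1,\qquad y=0,\qquad B=10\alpha,\qquad \lambda=4\log(1/\alpha),\qquad k=\lfloor1/(2B^2\lambda)\rfloor\;.\]
With probability at least $2/3$ we have $|e|\le\sigma$. In that case the point $-Be$ lies in $[-\sigma,\sigma]$, and by Fact~\ref{fct:poisson} it has mass at least $B/3$ under $G_{B,-Be}$. So the planted output puts mass at least $2B/9-O(ke^{-\lambda})\ge\alpha$ on the slab. Assumption~\ref{ass:sparse}, with $D=n-1$, gives the bound $n^{\Omega(k)}$. \qed

\section{The Optimality of the Weight in Proposition~\ref{prp:dec}}\label{app:opt}

For $m=1$, Proposition~\ref{prp:dec} achieves weight $\Theta(P/\sqrt\lambda)$ with lattices of spacing $O(P)$, for every $\sigma$. No decomposition into such lattices can improve this by more than the factor $O(\sqrt\lambda)$.

\begin{proposition}
For every $d\ge1$ and $P\in(0,1]$, there are a distribution $A$ on $\R$ matching $d$ Gaussian moments and a number $\sigma_0>0$ with the following property. If $\sigma\le\sigma_0$ and $Q$ is any mixture of distributions $G_{B,y}$ with $0<B\le P$, then $\dtv(Q,A_{\eta,\sigma})\ge\eta-2P$.
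\end{proposition}
\begin{proof}
Start from Gauss--Hermite quadrature with $d+1$ nodes. Move the nodes slightly, to a set $F$ that is linearly independent over $\mathbb Q$. Solve the Vandermonde system for the weights that match the moments of degree $0,\dots,d$. By continuity the weights remain positive, and they define $A$. By linear independence, no coset $y+B\Z$ contains three points of $F$.

Let $F_r$ be the union of the intervals of radius $r$ around the points of $F$, and put $B_0=P/(2|F|)$. For $B\le1$, Poisson summation shows that each atom of $G_{B,y}$ has mass at most $B/2$. If $B\le B_0$ and $r\le B_0$, then
\[G_{B,y}(F_r)\le|F|\,(2r/B+1)\,B/2\le P\;.\]
By compactness there is a small $r<B_0/2$ such that every coset with $B\in[B_0,P]$ has at most two points in $F_r$. For these cosets too, $G_{B,y}(F_r)\le P$. Hence $Q(F_r)\le P$. On the other hand, $A_{\eta,\sigma}(F_r)\ge\eta-P$ once $\sigma$ is small enough.
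\end{proof}

\end{document}
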